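# Feeding the Winner: Batch Ensembles with the Optimal Variance Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch ensemble explores without a bonus: it divides the samples of each arm into batches and follows the batch with the lowest average loss. Existing versions deal the samples to the batches in a fixed order. We ask what happens if each sample goes to the batch that chose the action. We give such an ensemble whose regret per arm has leading term $(2+\epsilon)\sigma_a^2\Delta_a^{-1}\log T$ for all bounded nonnegative losses. The constant 2 is optimal for any algorithm, while the best earlier batch ensemble has constant 76. Our algorithm does not know the range of the losses and estimates no variance. Adaptive assignment is necessary: without it, the minimum of batch means cannot have $O(\log T)$ regret. We also show that the plain greedy algorithm, run on $\lceil\sqrt{T/K}\rceil$ copies of each of $K$ arms with losses in $[0,1]$, has regret at most $\sqrt{KT}+K$.

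## 1 Introduction

In a stochastic multi-armed bandit, a learner picks one of $K$ arms in each of $T$ rounds and suffers a random loss. Its regret is the expected loss it accumulates in excess of the best arm. Lai and Robbins (1985) determined how small the regret can be. For Bernoulli or Gaussian losses, an arm with variance $\sigma_a^2$ and a small gap $\Delta_a$ must cost about $2\sigma_a^2\Delta_a^{-1}\log T$. The usual way to reach this constant is to compute a divergence or a variance.

Cassel, Levy and Mansour (2025) proposed an algorithm that computes neither. Their Batch Ensemble divides the samples of each arm among $\Theta(\log T)$ batches and plays the arm that owns the lowest batch mean. For Bernoulli arms they prove regret of order $\sum_a(\sigma_a^2/\Delta_a+1)\log^2T$. They interpret the batches as separate greedy learners, the most optimistic of which picks the action. However, that learner usually does not see the outcome. Samples are assigned in round-robin order, and a footnote remarks that other non-adaptive orders would serve as well.

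We study the alternative in which *the batch that picks the action receives the sample*. This appears to destroy optimism, since it corrects exactly the batches that are optimistic. In fact, refuting an optimistic batch of the best arm takes a very long time, and this time obeys a bound that does not depend on the distribution. Refuting a batch of a worse arm takes time proportional to $\sigma_a/\Delta_a$. Together these two facts produce the Lai–Robbins constant.

**Our Contributions.** Our main result (Theorem 5) is a winner-fed ensemble with $O_\epsilon(\log T)$ active batches per arm and expected regret
$$\sum_{a:\Delta_a>0}\Big((2+\epsilon)\frac{\sigma_a^2}{\Delta_a}+O_\epsilon(b_a)\Big)\log T .$$
Here $[0,b_a]$ is the unknown range of arm $a$. The best arm only needs nonnegative losses with a finite mean. We add three results.

- Every non-adaptive assignment has regret $\omega(\log T)$ on some instance or fails to have $O(\sqrt T)$ regret on another. For round-robin, the first bound becomes $\Omega(\log T\log\log T)$ (Theorem 6).
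- The simplest winner-fed ensemble, greedy play on duplicated arms, is minimax optimal with no logarithmic factor (Theorem 7).
- For symmetric losses, one deterministic ensemble tuned by $K$ and $T$ alone has both the minimax rate and the constant 2 (Theorem 8).

**Related work.** The closest work is by Cassel and Rosenberg (2026). They keep round-robin and replace the minimum by a quantile of the batch means, so our lower bound does not apply to them. Their Theorem 16 gives regret $\sum_a(76\sigma_a^2/\Delta_a+469)\log(2KT/\delta)$ with probability $1-\delta$ for losses in $[0,1]$. Their gap-free bound carries a factor $\sqrt{\log(KT/\delta)}$.

For symmetric arms, the bound for MARS (Khorasani and Weyer 2023) has constant 12 on Gaussian arms with small gaps. RMM-UCB (Tamás, Szentpéteri and Csáji 2024) allows heavy tails and has a $\log^2T$ bound. Subsampling algorithms are asymptotically optimal when the arms share a one-parameter exponential family (Chan 2020; Baudry, Kaufmann and Maillard 2020).

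Divergence-based algorithms are asymptotically optimal for bounded losses at every gap (Cappé et al. 2013; Honda and Takemura 2015). We do not improve on their asymptotic regret. We show that comparing batch averages suffices to match it as the gaps shrink.

Bayati et al. (2020) and Jedor, Louëdec and Perchet (2021) analyze greedy play with many arms through the event that a running mean never crosses a level. Theorem 7 uses their idea. The distribution-free behavior of first passage times of symmetric walks is due to Sparre Andersen (1954), and Challet (2015) built a statistical test on it. Lemma 2 is the discrete form of a decomposition for Lévy processes observed at Poisson times (Boxma and Mandjes 2023).

## 2 Preliminaries

**Problem setup.** Arm $a\in[K]$ has i.i.d. losses with mean $\mu_a$ and variance $\sigma_a^2$. Fix a best arm $a_\star$, and write $\mu_\star=\mu_{a_\star}=\min_a\mu_a$, $\Delta_a=\mu_a-\mu_\star$ and $\Delta_{\max}=\max_a\Delta_a$. If $n_{t,a}$ is the number of pulls of $a$ in the first $t$ rounds, then
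$$\mathrm{regret}_T=\sum_a\Delta_a n_{T,a}.$$
The horizon $T$ is known. Losses are nonnegative except in Section 4 and the appendix. The letter $C$ denotes universal constants.

**Fluctuation identities.** Let $S_m$ be a random walk with i.i.d. steps and $S_0=0$. For $s\in(0,1)$, let $G_s$ be an independent time with $\Pr(G_s\ge m)=s^m$ for $m\ge0$. Put $M_s=\max_{0\le m\le G_s}S_m$.

**Lemma 1 (Spitzer 1956).** *For all $\theta>0$,*
$$\mathbb E e^{-\theta M_s}=\exp\Big(-\sum_{m\ge1}\frac{s^m}{m}\,\mathbb E\big[1-e^{-\theta S_m^+}\big]\Big).$$

Letting $\theta\to\infty$, and differentiating at $\theta=0$, we obtain
$$\Pr(M_s=0)=\exp\Big(-\sum_{m\ge1}\frac{s^m}{m}\Pr(S_m>0)\Big),\qquad \mathbb EM_s=\sum_{m\ge1}\frac{s^m}{m}\mathbb ES_m^+. \tag{1}$$

Now mark each time $m\ge1$ independently with probability $q\in(0,1)$. Let $\tilde M_s$ be the maximum of $0$ and the values $S_m$ at marked times $m\le G_s$. Write $s'=s(1-q)$.

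**Lemma 2.** *Lemma 1 and (1) hold for $\tilde M_s$ with $s^m$ replaced by $s^m-s'^m$. Consequently, for $h,y\ge0$,*
$$\Pr(\tilde M_s\le h)\Pr(M_{s'}\le y)\le\Pr(M_s\le h+y). \tag{2}$$

*Proof.* Let $T_k$ be the $k$-th marked time. The walk seen at the marks up to $G_s$ is again a random walk stopped at an independent geometric time. The $k$-th term of its series in Lemma 1 is $k^{-1}\mathbb E[s^{T_k}(1-e^{-\theta S_{T_k}^+})]$. The first claim follows from
$$\sum_{k\ge1}\frac{\Pr(T_k=m)}{k}=\frac1m\sum_{k=1}^m\binom mkq^k(1-q)^{m-k}=\frac{1-(1-q)^m}{m}.$$
Multiplying Laplace transforms shows that $M_s$ has the law of the sum of independent copies of $\tilde M_s$ and $M_{s'}$. This gives (2). ∎

We also use two standard bounds. Let $\theta,y>0$, and let $\zeta$ be the first time the walk exceeds $y$, so that $\Pr(M_s>y)=\mathbb Es^\zeta$. If $s\,\mathbb Ee^{\theta S_1}\le1$, stopping the supermartingale $s^me^{\theta S_m}$ at $\zeta$ gives
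$$\Pr(M_s\le y)\ge1-e^{-\theta y}\ge\Big(1+\frac1{\theta y}\Big)^{-1}. \tag{3}$$
If $s\,\mathbb Ee^{\theta S_1}=1$ and the steps are at most $1$, the stopped process is a bounded martingale that tends to $0$ on $\{\zeta=\infty\}$. Therefore
$$\Pr(M_s\le y)\le1-e^{-\theta(y+1)}\le\theta(y+1). \tag{4}$$

## 3 Algorithm and Main Results

Each batch holds an estimate of its arm's mean. The active batch with the lowest estimate wins the round, plays its arm and keeps the sample.

The main theorem uses two further features, neither of which looks at the losses. The oldest batch of an arm is periodically replaced by an empty one. Also, a winner refreshes its estimate only with some probability, which washes out the skewness of the losses. Section 3.1 studies one batch, and Section 3.2 assembles the ensemble.

### 3.1 The Lifetime of a Batch

Consider a batch that receives i.i.d. losses $X_1,X_2,\dots$. After the $m$-th loss, with probability $q$, it refreshes its estimate to
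$$\frac{X_1+\dots+X_m}{m+c},$$
where $c\ge0$ is an offset. Cassel, Levy and Mansour use $c=2$ and $q=1$.

The *lifetime* $\tau(x)\in\mathbb N\cup\{\infty\}$ is the first $m$ at which the batch refreshes to a value above $x$. Take the walk with steps $X_i-x$ and mark the refresh times. For $x\ge0$ and $q<1$,
$$\mathbb Es^{\tau(x)}=\Pr(\tilde M_s>cx). \tag{5}$$

In the next two lemmas, $0<\eta\le1/10$, $c=16/\eta^2$, and $q=1/w^2$ for a *weight* $w>1$. The first lemma is the source of optimism. Its right side does not depend on the distribution.

**Lemma 3.** *If the losses are nonnegative with finite mean $\mu$, then for all $0<v\le\eta/w$,*
$$\mathbb Ee^{-v^2\tau(\mu)}\le e^{-(1-2\eta)vw}.$$

*Proof.* If the losses are constant, then $\tau(\mu)=\infty$. Otherwise rescale so that $\mu=1$, and let $S$ have steps distributed as $Y=X_1-1\ge-1$. A superscript minus denotes a maximum of the walk $-S$. Put
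$$s=e^{-v^2},\qquad u^2=\frac{1-s}{1-s'},\qquad p=\Pr(\tilde M_s=0),\qquad r=\Pr(\tilde M_s>c)\le 1-p .$$
By (5), we need to bound $r$.

The function $\Psi(\theta)=\mathbb Ee^{-\theta Y}-1$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. Define $\gamma<\gamma'$ by $\Psi(\gamma)=1/s-1$ and $\Psi(\gamma')=1/s'-1$. Apply (2), (3) and (4) to $-S$, with $h=0$ and $y=\gamma'^{-1/2}$. This gives
$$\Pr(\tilde M_s^-=0)\le\gamma(1+\gamma'^{-1/2})^2 .$$
Lemma 2 also gives $p\Pr(\tilde M_s^-=0)\ge\exp(-\sum_m(s^m-s'^m)/m)=u^2$. Hence
$$u^2\le p\,\gamma\,(1+\gamma'^{-1/2})^2. \tag{6}$$

*Case 1: $\sqrt{\gamma'}\le\eta/3$.* Since $\mathbb EY=0$, Taylor's formula gives
$$\frac{e^{-\theta}\Psi(\theta)}{\theta^2}=\mathbb E\int_0^1(1-t)Y^2e^{-\theta(1+tY)}\,dt .$$
This is nonincreasing in $\theta$ because $Y\ge-1$. Thus $(\gamma'/\gamma)^2\ge e^{-\gamma'}\Psi(\gamma')/\Psi(\gamma)\ge e^{-\gamma'}/u^2$. By (6),
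$$p\ge u\,e^{-\gamma'/2}(1+\sqrt{\gamma'})^{-2}\ge(1-\eta)u,$$
and so $r\le1-(1-\eta)u$.

*Case 2: $\sqrt{\gamma'}>\eta/3$.* If $p\ge u$, then $r\le1-u$. Otherwise (6) and $(1+3/\eta)^2\le c$ give $\gamma\ge u/c$. The walk is centered, so (1) and (3) yield
$$\mathbb E\tilde M_s\le\mathbb EM_s=\mathbb EM_s^-\le1/\gamma\le c/u .$$
Restarting the walk at the first marked time above $c$, and using that $G_s$ is memoryless, we get $\Pr(\tilde M_s>kc)\ge r^k$ by induction on $k$. Hence $\mathbb E\tilde M_s\ge cr/(1-r)$, and so $r\le1/(1+u)$.

In both cases $r\le1/(1+(1-\eta)u)$. Finally,
$$u^{-2}=1+\frac{q}{e^{v^2}-1}\le1+\frac1{(vw)^2},$$
so $u\ge(1-\eta/2)vw$. Since $\log(1+z)\ge(1-\eta/2)z$ for $0\le z\le\eta$, we conclude that $-\log r\ge(1-\eta)(1-\eta/2)^2vw\ge(1-2\eta)vw$. ∎

The second lemma bounds the cost of refuting a batch of a suboptimal arm.

**Lemma 4.** *Suppose the losses lie in $[0,b]$ and have mean $\mu$ and variance $\sigma^2$. For $0\le x<\mu$ and $\Delta=\mu-x$,*
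$$\mathbb E\tau(x)\le(1+\eta)\Big(\frac{\sigma w}{\sqrt2\,\Delta}+w^2\Big)+\frac{18\,b}{\eta^3\Delta}.$$

*Proof.* Let $S$ have steps $X_i-x$, and put $\beta=\sigma w/\sqrt2+\Delta w^2+b/3$. Bernstein's bound on the moment generating function gives
$$\log\mathbb Ee^{S_1/\beta}\le\frac\Delta\beta+\frac{\sigma^2}{2\beta(\beta-b/3)}\le\frac{\Delta w^2+\sigma w/\sqrt2}{\beta w^2}\le q .$$
Since $s'e^q\le1$, we may apply (3) to $M_{s'}$ with $\theta=1/\beta$. It gives $\Pr(M_{s'}\le\eta\beta)\ge(1+1/\eta)^{-1}$ for every $s$.

Let $\zeta$ be the first time, marked or not, at which $S$ exceeds $cx+\eta\beta$. Wald's identity gives $\Delta\,\mathbb E\zeta\le(c+1)b+\eta\beta$. By (2) and (5),
$$1-\mathbb Es^{\tau(x)}\le(1+1/\eta)(1-\mathbb Es^\zeta)\le(1+1/\eta)(1-s)\,\mathbb E\zeta .$$
Divide by $1-s$ and let $s\uparrow1$ to obtain
$$\Delta\,\mathbb E\tau(x)\le(1+\eta)\beta+(1+1/\eta)(c+1)b .$$
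Substituting $\beta$ and $c$ finishes the proof. ∎

### 3.2 The Winner-Fed Ensemble Algorithm

> **Algorithm 1: Winner-Fed Ensemble**
>
> 1. **Input:** an offset $c$, refresh probabilities $q_j$, and finite nonempty sets $\mathcal A(n)\subset\mathbb N$ of active batches.
> 2. **Initialize:** every batch $(a,j)$ is empty and has estimate $\hat\mu_{a,j}=0$.
> 3. **For** $t=1,\dots,T$:
>    - Choose $(a_t,j_t)$ minimizing $\hat\mu_{a,j}$ over $a\in[K]$ and $j\in\mathcal A(n_{t-1,a})$.
>    - Play $a_t$ and add the loss to batch $(a_t,j_t)$ only.
>    - With probability $q_{j_t}$, set that batch's estimate to (its sum)/(its size $+\,c$).

In the analysis, every batch has its own infinite sequence of losses and coin flips, drawn in advance. This does not change the law of the interaction, and it makes the lifetimes $\tau_{a,j}(x)$ of different batches independent.

Given $\eta$, set
$$L=(1+\eta)\log T,\qquad\alpha=\frac{\eta}{4L},\qquad\rho=1-3\eta,\qquad l=\Big\lceil\frac{\log(1/\eta)}{\log(1+\alpha)}\Big\rceil,$$
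$$w_j=(1+\alpha)^j,\qquad W_j=\frac{w_{j+1}}{\alpha},\qquad g_j=\frac{\rho^2W_j^2}{4L}.$$
An arm with $n$ samples is in *stage* $j(n)=\min\{j\ge l:n\le g_j\}$. We use the parameters
$$c=16/\eta^2,\qquad q_j=1/w_j^2,\qquad\mathcal A(n)=\{j(n)-l+1,\dots,j(n)\}. \tag{7}$$
Thus every arm has $l=O_\eta(\log T)$ active batches, and the oldest is replaced whenever the pull count grows by a factor $(1+\alpha)^2$. Our main theorem is proved in Section 5.

**Theorem 5.** *Let $0<\eta\le1/10$ and $T\ge3$. Suppose all losses are nonnegative with finite means, and each suboptimal arm $a$ has losses in $[0,b_a]$. Then Algorithm 1 with parameters (7) satisfies*
$$\mathbb E[\mathrm{regret}_T]\le\sum_{a:\Delta_a>0}\Big((2+120\eta)\frac{\sigma_a^2}{\Delta_a}+\frac{Cb_a}{\eta^7}\Big)\log T .$$

**The constant 2.** The schedule keeps the total weight of the active batches near $2\sqrt{nL}$. By Lemma 3, the best arm is unlikely to lose that much weight in $n$ pulls. By Lemma 4, a suboptimal arm loses it in about $2\sqrt{nL}\cdot\sigma_a/(\sqrt2\Delta_a)$ pulls. This equals $n$ when $n=2\sigma_a^2L/\Delta_a^2$.

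No algorithm satisfies a bound of this form with a leading constant below 2. Indeed, for Bernoulli arms with means $1/2$ and $1/2+\Delta_a$, the Lai–Robbins coefficient of $\log T$ is $(2+o(1))\sigma_a^2/\Delta_a$ as $\Delta_a\to0$. Our additive constant is large and unoptimized, so the gain over Cassel and Rosenberg (2026) is for small gaps.

**Adaptivity is necessary.** A *non-adaptive ensemble* specifies, for each horizon, arm $a$ and count $n$, a nonempty list $\mathcal P_{a,n}$ of disjoint subsets of $[n]$. The subsets may be empty. The lists may be random, but they are independent of the losses.

After $n$ pulls, the index of $a$ is $\min_{B\in\mathcal P_{a,n}}\sum_{i\in B}X_{a,i}/(|B|+c)$, where $X_{a,i}$ is its $i$-th loss and an empty set contributes $0$. The arm with the lowest index is played, with ties going to the lower-numbered arm. This class contains the original Batch Ensemble. It also allows replaced batches, stale estimates and any fixed offset, so the only feature of Algorithm 1 it lacks is feeding the winner.

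**Theorem 6.** *Fix $c\ge0$ and $0<\mu<1/(1+c)$. In instance $I_x$, arm 1 is $\mathrm{Ber}(\mu)$ and arm 2 has constant loss $x\in[0,1]$. Suppose a non-adaptive ensemble has expected regret $O(\sqrt T)$ on each $I_x$ with $x>\mu$. Then its expected regret is $\omega(\log T)$ on each $I_x$ with $x<\mu$. If it uses round-robin with some number $l(T)$ of batches, this regret is $\Omega(\log T\log\log T)$.*

The proof is in Section 6. By Theorem 5, Algorithm 1 has regret $O(\log T)$ on every $I_x$.

**A fixed ensemble.** With $c=0$, $q_j=1$ and $\mathcal A(n)=[l]$, Algorithm 1 is the greedy algorithm run on $l$ copies of every arm. Its regret is at most the total number of copies.

**Theorem 7.** *For losses in $[0,1]$ and $T\le Kl^2$, this algorithm has $\mathbb E[\mathrm{regret}_T]\le Kl$. In particular, $l=\lceil\sqrt{T/K}\rceil$ gives expected regret at most $\sqrt{KT}+K$.*

*Proof.* We may assume $T>Kl$, and hence $l\ge2$. For each batch of $a_\star$, take the supremum of its running means, and let $Z\le1$ be the least of these $l$ suprema. Running means form a reverse martingale, so Doob's inequality gives $\Pr(Z>x)\le(\mu_\star/x)^l$. Hence $\mathbb EZ\le\mu_\star l/(l-1)$.

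Every winner has an estimate of at most $Z$. By considering its last win, a batch that ends with $m\ge1$ samples has total loss at most $(m-1)Z+1$. The total loss of all batches is therefore at most $TZ+Kl(1-Z)$. Taking expectations,
$$\mathbb E[\mathrm{regret}_T]\le Kl+(T-Kl)\frac{\mu_\star l}{l-1}-T\mu_\star=Kl+\mu_\star\frac{T-Kl^2}{l-1}\le Kl.\qquad∎$$

For comparison, the bound of Zimmert and Lattimore (2019), which also covers adversarial losses, is $\sqrt{2KT}+O(K)$. We do not claim that our constant 1 is optimal.

## 4 Beyond Nonnegative Arms

For symmetric losses we need no offset, no random refreshes and no replacement of batches. Let empty batches have estimate $-\infty$, and take $c=0$ and $q_j=1$. Put $L=\log(T\log T)$ and $\lambda=\lceil\sqrt{T/K}\rceil$, and let $\mathcal A(n)=[l(n)]$ with
$$l(n)=\min\big\{\lambda,\ \max\{1,\lceil2\sqrt{nL}\rceil\}\big\}. \tag{8}$$
This algorithm is deterministic. Its actions do not change when all losses are shifted or multiplied by a positive number. Taking the smaller of two exploration levels parallels the bonus of Simchi-Levi, Zheng and Zhu (2023).

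**Theorem 8.** *Suppose every arm is symmetric about its mean, and $\sigma=\max_a\sigma_a<\infty$. With schedule (8) and $T\ge\max\{K,3\}$,*
$$\mathbb E[\mathrm{regret}_T]\le17\sigma\sqrt{KT}+40K\Delta_{\max}L .$$
*Moreover,*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{regret}_T]}{\log T}\le\sum_{a:\Delta_a>0}\frac2{\Delta_a}\big(\sigma_a+C\sqrt{\sigma_a\Delta_a}+C\Delta_a\big)^2 .$$

Neither the rate $\sigma\sqrt{KT}$ nor the constant 2 can be improved, even for Gaussian arms of known variance. The proof is in the appendix.

## 5 Proof of Theorem 5

Let $\mathcal E$ be the event that, in every round, some active batch of $a_\star$ has an estimate of at most $\mu_\star$. All lifetimes in this section are taken at level $\mu_\star$.

**The probability of $\mathcal E$.** Suppose $\mathcal E$ fails while $a_\star$ is in stage $j$. Then each of its active batches has reached its lifetime, and so $\sum_{i=j-l+1}^j\tau_{a_\star,i}\le g_j$. These batches have total weight $W_j-W_{j-l}\ge(1-\eta)W_j$.

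Take $v=2L/(\rho W_j)$. For $i\le j$ we have $vw_i\le v\alpha W_j=\eta/(2\rho)\le\eta$, so Lemma 3 applies. By Markov's inequality and $(1-2\eta)(1-\eta)\ge\rho$,
$$\Pr\Big(\sum_{i=j-l+1}^j\tau_{a_\star,i}\le g_j\Big)\le\exp(v^2g_j-\rho vW_j)=e^{-L}.$$
Since $g_j\ge(1+\alpha)^{2j}\ge e^{\alpha j}$, at most $\lceil\alpha^{-1}\log T\rceil\le5\eta^{-1}\log^2T$ stages can occur. Therefore
$$\Pr(\mathcal E^c)\le5\eta^{-1}T^{-1-\eta}\log^2T\le\frac5{\eta^3T}.$$
The event $\mathcal E^c$ thus contributes at most $5\Delta_{\max}/\eta^3$ to the expected regret.

**The pulls of a suboptimal arm.** Fix $a$ with $\Delta_a>0$, and set
$$D=\frac{18b_a}{\eta^3\Delta_a}\ge1,\qquad A=\frac{(1+\eta)\sigma_a}{\sqrt2\,\Delta_a}+\sqrt D,\qquad i_0=\max\{i\ge0:w_i\le\sqrt D\}.$$
For $i>i_0$, Lemma 4 gives $\mathbb E\tau_{a,i}\le Aw_i+(1+\eta)w_i^2$. The batches $i\le i_0$ are inactive once the pull count exceeds $g_{i_0+l}$. Together they receive at most
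$$n_0:=g_{i_0+l}+1\le5DL/\eta^4$$
samples, where we used $(1+\alpha)^l\le(1+\alpha)/\eta$. Define
$$\Sigma_j=n_0+\sum_{i_0<i\le j}\tau_{a,i},\qquad\nu=\min\{j\ge l:\Sigma_j\le g_j\}\wedge j(T).$$

On $\mathcal E$, every winner has an estimate of at most $\mu_\star$, so batch $(a,i)$ never receives more than $\tau_{a,i}$ samples. As long as only batches $i\le\nu$ have been fed, the pull count of $a$ is thus at most $\min\{\Sigma_\nu,T\}\le g_\nu$. By induction on time, the arm never passes stage $\nu$. Hence $n_{T,a}\le\Sigma_\nu$ on $\mathcal E$.

It remains to bound $N=\mathbb E\Sigma_\nu$, which is finite because $\nu$ is bounded. We have $g_{\nu-1}\le\Sigma_\nu$, by the minimality of $\nu$ if $\nu>l$, and by $n_0\ge g_l$ if $\nu=l$. Equivalently,
$$W_\nu^2\le\Lambda\Sigma_\nu,\qquad\text{where }\Lambda=4L(1+\alpha)^2/\rho^2 .$$
The event $\{\nu\ge i\}$ is independent of $\tau_{a,i}$. Also $\sum_{i\le j}w_i\le W_j$ and $\sum_{i\le j}w_i^2\le\alpha W_j^2$. It follows that
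$$N\le n_0+A\,\mathbb EW_\nu+(1+\eta)\alpha\,\mathbb EW_\nu^2\le n_0+A\sqrt{\Lambda N}+3\eta N .$$
The last step uses Jensen's inequality and $(1+\eta)\alpha\Lambda\le3\eta$. Solving for $N$ gives $N\le\Lambda A^2/\rho^2+2n_0/\rho$.

Finally, $A^2\le(1+\eta)^3\sigma_a^2/(2\Delta_a^2)+(1+1/\eta)D$ and $(1+\alpha)^2\le1+\eta$. Thus
$$\Delta_aN\le\Big(\frac{2(1+\eta)^5}{(1-3\eta)^4}\cdot\frac{\sigma_a^2}{\Delta_a}+\frac{Cb_a}{\eta^7}\Big)\log T .$$
The first fraction is convex in $\eta$, equals $2$ at $0$, and is below $14$ at $1/10$. It is therefore at most $2+120\eta$. Summing over arms and adding the contribution of $\mathcal E^c$ proves the theorem. ∎

## 6 Proof of Theorem 6

Let $p_0=\inf_{m\ge1}\Pr(\mathrm{Bin}(m,\mu)>(m+c)\mu)$. Each term is positive because $\mu<1/(1+c)$, and the terms tend to $1/2$. Hence $0<p_0\le1/2$. Put $\kappa=1/(8\log(1/p_0))$. Fix any $A\ge\kappa$, and let $\delta=1/(8A)$ and $n_0=\lfloor A\log T\rfloor$.

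There is an $x\in(\mu,1)$ such that
$$\Pr(\mathrm{Bin}(m,\mu)>(m+c)x)\ge p_0e^{-\delta m}\quad\text{for all }m\ge1. \tag{9}$$
Indeed, for $x$ close to $\mu$, Cramér's theorem gives (9) for all large $m$. Moving $x$ still closer to $\mu$ covers the finitely many remaining $m$.

**Few batches are unsafe.** Call a list *thin* if it has at most $\kappa\log T$ sets, all nonempty. Condition on the lists, and suppose $\mathcal P_{1,n}$ is thin for some $n\le n_0$. By (9), the index of arm 1 at count $n$ exceeds $x$ with probability at least
$$p_0^{\kappa\log T}e^{-\delta n_0}\ge T^{-1/4}.$$
In $I_x$ the index of arm 2 never exceeds $x$. So on this event arm 1 is pulled at most $n_0$ times, and the regret is at least $(x-\mu)(T-n_0)$. By the hypothesis, a thin list with $n\le n_0$ exists with probability $O(T^{-1/4})$.

**Many batches are slow.** Suppose no list $\mathcal P_{1,n}$ with $n\le n_0$ is thin. Each such list then contains an empty set, or at least $(\kappa/2)\log T$ sets of size at most $2A/\kappa$. In the second case one of these sets holds only zeros, except with probability at most
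$$\big(1-(1-\mu)^{2A/\kappa}\big)^{(\kappa/2)\log T}=T^{-\Omega(1)}.$$
By a union bound over $n\le n_0$, with probability $1-o(1)$ arm 1 has index $0$ at all these counts. It is then played in each of the first $n_0$ rounds. On $I_{x'}$ with $x'<\mu$, the expected regret is therefore at least $(1-o(1))(\mu-x')A\log T$. Since $A$ is arbitrary, the first claim follows.

**Round-robin.** Here $\mathcal P_{1,l}$ consists of $l$ singletons, so the argument above forces $l>\kappa\log T$ for large $T$. Let
$$m=\Big\lfloor\frac{\log l}{2\log(1/(1-\mu))}\Big\rfloor .$$
With probability at least $1-e^{-\sqrt l}$, some batch of arm 1 begins with $m$ zeros. Arm 1 is then played in the first $\min\{lm,T\}=\Omega(\log T\log\log T)$ rounds. ∎

## References

- Baudry, D.; Kaufmann, E.; and Maillard, O.-A. 2020. Sub-sampling for efficient non-parametric bandit exploration. *NeurIPS*.
- Bayati, M.; Hamidi, N.; Johari, R.; and Khosravi, K. 2020. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.
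- Boxma, O.; and Mandjes, M. 2023. A decomposition for Lévy processes inspected at Poisson moments. *J. Appl. Probab.*
- Cappé, O.; Garivier, A.; Maillard, O.-A.; Munos, R.; and Stoltz, G. 2013. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*
- Cassel, A.; Levy, O.; and Mansour, Y. 2025. Batch ensemble for variance dependent regret in stochastic bandits. *AAAI*. arXiv:2409.08570.
- Cassel, A.; and Rosenberg, A. 2026. Quantile of means: a bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Challet, D. 2015. One- and two-sample nonparametric tests for the signal-to-noise ratio based on record statistics. arXiv:1502.05367.
- Chan, H. P. 2020. The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.*
- Honda, J.; and Takemura, A. 2015. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*.
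- Jedor, M.; Louëdec, J.; and Perchet, V. 2021. Be greedy in multi-armed bandits. arXiv:2101.01086.
- Khorasani, M. M.; and Weyer, E. 2023. Maximum average randomly sampled: a scale free and non-parametric algorithm for stochastic bandits. *NeurIPS*.
- Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- Simchi-Levi, D.; Zheng, Z.; and Zhu, F. 2023. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. Preprint.
- Sparre Andersen, E. 1954. On the fluctuations of sums of random variables II. *Math. Scand.*
- Spitzer, F. 1956. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*
- Tamás, A.; Szentpéteri, S.; and Csáji, B. C. 2024. Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits. arXiv:2406.05710.
- Zimmert, J.; and Lattimore, T. 2019. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

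## Appendix: Symmetric Arms

We first give the counterpart of Lemmas 3 and 4 for $c=0$ and $q=1$.

**Lemma 9.** *Let the losses be symmetric about $\mu$ with variance $\sigma^2$. For all $v,\epsilon>0$:*

*(a)* $\mathbb Ee^{-v^2\tau(\mu)}\le e^{-v}$.

*(b)* $\Pr(\tau(\mu+\epsilon)=\infty)^{-1}\le\mathbb E\tau(\mu-\epsilon)\le e\max\{1,\sigma/\epsilon\}$.

*(c)* $\mathbb E\tau(\mu-\epsilon)\le\sigma/(\sqrt2\,\epsilon)+C\sqrt{\sigma/\epsilon}+C$.

*Proof.* Let $S$ be the walk of the centered losses. Applying (1) to the walk with steps $X_i-x$ gives
$$1-\mathbb Es^{\tau(x)}=\exp\Big(-\sum_{m\ge1}\frac{s^m}m\Pr\big(S_m>m(x-\mu)\big)\Big). \tag{10}$$

(a) At $x=\mu$ each probability is at most $1/2$, so $\mathbb Es^{\tau(\mu)}\le1-\sqrt{1-s}$. For $s=e^{-v^2}$, this is at most $e^{-v}$ exactly when $\log(2e^v-1)\ge2v-v^2$. That inequality holds because the two sides agree to first order at $0$, and the left side has second derivative at least $-2$.

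(b) Let $s\uparrow1$ in (10), after dividing by $1-s$ in the case $x=\mu-\epsilon$. We obtain
$$-\log\Pr(\tau(\mu+\epsilon)=\infty)=\sum_m\frac{\Pr(S_m>m\epsilon)}m\le\sum_m\frac{\Pr(S_m\le-m\epsilon)}m=\log\mathbb E\tau(\mu-\epsilon). \tag{11}$$
Put $r=\max\{1,\sigma^2/\epsilon^2\}$. Symmetry and Chebyshev's inequality bound each probability by $\frac12\min\{1,r/m\}$. Comparison with an integral then bounds the second sum by $1+\frac12\log r$.

(c) By (b), we may assume that $\sigma>0$ and $\delta:=\sqrt{\epsilon/\sigma}\le1/2$. Rescale so that $\epsilon=1+\delta$, and hence $\sigma^2=(1+\delta)^2/\delta^4$. Let $U$ be independent and uniform on $[-1,1]$, and put $\beta_m=\Pr(S_m+m+1+U\le0)$. Then $\Pr(S_m\le-m\epsilon)\le\beta_m$ for $m\ge2/\delta$.

Let $\phi$ be the characteristic function of $S_1$, which is real. For $z=1-y\in(0,1)$, the continuous variable $S_{G_z}+G_z+1+U$ has characteristic function
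$$\frac{\sin t}t\cdot\frac y{e^{-it}-z\phi(t)}.$$
Fourier inversion of its distribution function at $0$ gives
$$y\sum_{m\ge0}z^m\beta_m=\frac12-\frac y\pi\int_0^\infty\frac{\sin^2t}{t^2\,|e^{-it}-z\phi(t)|^2}\,dt .$$
We have $\sin^2t/t^2\ge1-t^2/3$ and
$$|e^{-it}-z\phi|^2=(1-z\phi)^2+2z\phi(1-\cos t)\le(y+\sigma^2t^2/2)^2+t^2=:Q(t).$$
With $R=\sqrt{1+2y\sigma^2}$, partial fractions give $\int_0^\infty dt/Q=\pi/(2yR)$ and $\int_0^\infty t^2dt/Q=\pi/(\sigma^2R)$. Therefore
$$\sum_mz^m\beta_m\le\frac1{2y}\Big(1-\frac1R\Big)+\frac1{3\sigma^2}.$$
Put $s=1-\delta^2$ and integrate over $0<y<\delta^2$, using $z^m\ge sz^{m-1}$:
$$s\sum_{m\ge1}\frac{1-s^m}m\beta_m\le\log\frac{1+\sqrt{1+2\delta^2\sigma^2}}2+\frac{\delta^2}{3\sigma^2}=\log\frac1{\sqrt2\,\delta}+O(\delta).$$

In the second sum of (11), write $1/m=s^m/m+(1-s^m)/m$. The first part contributes at most $\frac12\log\frac1{1-s}=\log(1/\delta)$. In the second part, the terms with $m<2/\delta$ contribute at most $\delta$, and the others are bounded by the last display. Altogether,
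$$\log\mathbb E\tau(\mu-\epsilon)\le\log\frac1{\sqrt2\,\delta^2}+O(\delta).$$
Since $\delta^{-2}=\sigma/\epsilon$, this proves (c). ∎

*Proof of Theorem 8.* Let $Z$ be the largest estimate that any batch holds at a moment when it wins. Put $g_j=j^2/(4L)$. For $1\le j<\lambda$, we have $l(n)\le j$ if and only if $n\le g_j$.

**The best arm.** Fix $\epsilon>0$, take lifetimes at level $\mu_\star+\epsilon$, and let $p=\Pr(\tau_{a_\star,1}=\infty)$. If $Z>\mu_\star+\epsilon$, then at some time all active batches of $a_\star$ have estimates above this level. So either its first $\lambda$ lifetimes are all finite, or $\sum_{i\le j}\tau_{a_\star,i}\le g_j$ for some $j<\lambda$.

For a given $j$, the latter event has probability at most $e^{-pj}$. Lifetimes are nondecreasing in the level, so Lemma 9(a) with $v=2L/j$ also bounds this probability by $e^{-L}$. Summing over $j$,
$$\Pr(Z>\mu_\star+\epsilon)\le e^{-\lambda p}+e^{-L}\min\{\lambda,(L+1)/p\}. \tag{12}$$

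**A suboptimal arm.** Fix $x<\mu_a$. Put $\bar\tau=\mathbb E\tau_{a,1}(x)$, $\Sigma_j=\sum_{i\le j}\tau_{a,i}(x)$ and $\nu=\min\{j\ge1:\Sigma_j\le g_j\}\wedge\lambda$. As in Section 5, $n_{T,a}\le\Sigma_\nu$ on $\{Z\le x\}$, and always $g_{\nu-1}\le\Sigma_\nu$.

Wald's identity gives $\mathbb E\Sigma_\nu=\bar\tau\,\mathbb E\nu$. Jensen's inequality then gives $(\mathbb E\nu-1)^2\le4L\bar\tau\,\mathbb E\nu$, so $\mathbb E\nu\le4L\bar\tau+2$. Hence
$$\mathbb E\big[n_{T,a}\mathbf 1\{Z\le x\}\big]\le\bar\tau\min\{\lambda,\ 4L\bar\tau+2\}. \tag{13}$$

**The asymptotic bound.** Take $x=\mu_\star+\epsilon$, with $\epsilon$ smaller than every positive gap. By (12), $T\Pr(Z>x)$ stays bounded as $T\to\infty$. By (13), $\limsup_T\mathbb En_{T,a}/\log T\le4\bar\tau^2$. Bound $\bar\tau$ by Lemma 9(c) at distance $\Delta_a-\epsilon$, and let $\epsilon\to0$.

**The gap-free bound.** Separating the arms with $\Delta_a<2(Z-\mu_\star)$, we have
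$$\mathbb E[\mathrm{regret}_T]\le2T\int_0^{\Delta_{\max}/2}\Pr(Z>\mu_\star+\epsilon)\,d\epsilon+\sum_{a:\Delta_a>0}\Delta_a\,\mathbb E\big[n_{T,a}\mathbf 1\{Z\le\mu_a-\Delta_a/2\}\big].$$
We bound the pieces using (12), (13) and Lemma 9(b).

- For $\epsilon\le\sigma$ we have $p\ge\epsilon/(e\sigma)$. This range contributes at most $2e\sigma T/\lambda+2\sigma\lambda$.
- For $\epsilon>\sigma$ we have $p\ge1/e$. Since $Te^{-\lambda/e}\le K\lambda^2e^{-\lambda/e}\le4K$, this range contributes at most $\Delta_{\max}(4K+e(L+1))$.
- An arm with $\Delta_a\le2\sigma$ contributes at most $2e\sigma\lambda$.
- An arm with $\Delta_a>2\sigma$ contributes at most $e(4eL+2)\Delta_a$.

There are at most $K-1$ suboptimal arms, $L\ge1$, and $\sqrt{T/K}\le\lambda\le2\sqrt{T/K}$. The total is therefore at most $6e\sigma\sqrt{KT}+40K\Delta_{\max}L$, and $6e<17$. ∎
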